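# All liftings of the time-dependent cycle inequalities: facets and separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Time-Dependent Travelling Salesman Problem (TDTSP) the cost of an arc depends on its position in the tour. Miranda-Bront, Méndez-Díaz and Zabala obtained five families of facets of its polytope by lifting time-dependent cycle inequalities. We determine all the liftings that define facets, for $n\ge5$ cities and any cycle of length $l<n$ not containing the depot. We describe them explicitly and show that each cycle has $\Theta((2+\sqrt5)^l)$ of them. More generally, for any path of the layered graph that avoids the first and last positions, we characterize the facets containing all tours disjoint from that path. We also prove that separation is NP-complete for the lifted cycle inequalities and for four of the five known families. The remaining family extends to a class of facets that can be separated in $O(n^4)$ time.

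*Keywords:* Integer programming, Time-Dependent TSP, Facets, Lifting, Separation

## 1. Introduction and literature review

The *Time-Dependent Travelling Salesman Problem* (TDTSP) asks for a cheapest tour that leaves a depot $0$, visits each of the cities $1,\dots,n$ once and returns. Travelling from $i$ to $j$ in period $t$ costs $c_{ijt}$, and each transition takes one period. The problem contains the asymmetric TSP, the Travelling Deliveryman Problem and several single machine scheduling problems.

Picard and Queyranne (1978) formulate the TDTSP as a constrained path problem in a layered graph. Abeledo et al. (2010, 2013) study the associated polytope and identify several families of facets. They also introduce the *Admissible Flow Constraints* (AFC), which bound the flow entering a set of nodes by the flow on the arcs through which it may leave. They conjecture that certain AFC define facets, but do not characterize those that do. White (2010) extends the lifted cycle inequalities of Balas and Fischetti (1999) to the TDTSP and obtains facets of the submissive of the polytope. Godinho et al. (2014) strengthen the model through extended formulations. AFC are also used in the algorithms of Hansknecht et al. (2018) and Soulignac (2026).

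The closest work is that of Miranda-Bront et al. (2014). They introduce the *Time-Dependent Cycle Inequalities* (TDCI) and show that they define facets of a restricted polytope. By lifting the fixed variables in five ways they obtain five families of facets of the full polytope, all of which are AFC. They separate these families heuristically and leave the complexity of separation open.

The aim of this paper is to complete that study. For $n\ge5$ we prove the following.

- We give the dimension of the face of every AFC whose node set is a path avoiding the first and last positions. We also find all facets containing the tours disjoint from such a path (Theorem 1).
- We characterize all facet-defining liftings of a TDCI of length $l<n$ (Theorems 2 and 3). For $l=4,5,6,7,8$ there are $16,65,267,1105,4597$ of them, compared with the five previously known.
- We show that separation is NP-complete for the whole class and for four of the known families (Theorem 4). The remaining family lies in a polynomially separable class of facets (Proposition 2).

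Section 2 presents the model and the known inequalities. Section 3 contains the polyhedral and separation results, and Section 4 concludes. The hardness proof is given in Appendix A.

## 2. Model

### 2.1. Picard and Queyranne

The layered graph has a *node* $(i,t)$ for each city $i$ and position $t=1,\dots,n$. For $i\ne j$ and $1\le t<n$, the variable $y_{ijt}$ corresponds to the arc from $(i,t)$ to $(j,t+1)$. The variables $y_{0j0}$ and $y_{j0n}$ correspond to the depot arcs. The linear relaxation of the model is

$$
\sum_j y_{0j0}=1,\qquad \sum_i y_{ij,t-1}=\sum_i y_{jit}=:x_{jt}\quad\forall j,t,\qquad \sum_t x_{jt}=1\quad\forall j,\qquad y\ge0. \tag{1}
$$

Its integer solutions are the *tours*, which we identify with the permutations $\pi=(\pi_1,\dots,\pi_n)$ of the cities. Let $P$ be their convex hull. We write $y(S)$ for the sum of the variables of a set of arcs $S$. Throughout, $n\ge5$.

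### 2.2. Time-dependent cycles

Let $C=\langle v_1,\dots,v_l,v_{l+1}=v_1\rangle$ be a cycle on $l$ distinct cities, with $2\le l<n$, and let $1\le k\le n-l$. The associated TDCI is

$$
\sum_{i=1}^{l}y_{v_iv_{i+1},k+i-1}\le\sum_{i=2}^{l}x_{v_i,k+i-1}. \tag{2}
$$

For $1\le p<q\le l$ we define two arcs:

- $a_{pq}$ is the arc from $v_{q+1}$ to $v_{p+1}$ in period $k+p-1$;
- $b_{pq}$ is the arc from $v_q$ to $v_p$ in period $k+q-1$.

Thus $a_{1l}$ and $b_{1l}$ are the first and last arcs of the cycle. Let $\Lambda$ be the set of the other $(l+1)(l-2)$ arcs just defined. These are the variables fixed to zero in the sets $F_1,\dots,F_5$ of Miranda-Bront et al. (2014). A *lifting* of (2) is an inequality

$$
\sum_{i=1}^{l}y_{v_iv_{i+1},k+i-1}+\sum_{g\in\Lambda}\alpha_gy_g\le\sum_{i=2}^{l}x_{v_i,k+i-1},\qquad \alpha\in\mathbb R^\Lambda. \tag{3}
$$

Proposition 4 of that paper states that the following five 0/1 liftings define facets.

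| Family | Their equation | Arcs of $\Lambda$ with coefficient one |
|---|---|---|
| L1 | (24) | all $b_{pq}$ |
| L2 | (25) | all $a_{pl}$ and all $b_{1q}$ |
| L3 | (26) | all $a_{pq}$ with $q<l$, and all $b_{pl}$ |
| L4 | (27) | all $a_{pq}$ |
| L5 | (28) | all $a_{pq}$ with $q\ne l-1$, and $b_{1,l-1}$ |

The members of L1 are the $r$-cycle elimination constraints of Abeledo et al. (2013).

## 3. Polyhedral study

In Section 3.1 we reduce the facets associated with a path of the layered graph to a question on a bipartite graph. Section 3.2 applies this reduction to the TDCI. Section 3.3 applies it to paths with repeated cities.

### 3.1. Path inequalities

By a *path* we mean a set of nodes $X=\{(u_t,t):r\le t\le s\}$ with $2\le r\le s\le n-1$ and $u_t\ne u_{t+1}$. A city may appear in it more than once. Let $\delta^-$ and $\delta^+$ be the sets of arcs entering and leaving $X$. A tour *avoids* $X$ if it uses no node of $X$.

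A *passage* starts with an arc $e\in\delta^-$, follows $X$ for one or more nodes, and ends with an arc $g\in\delta^+$. It is determined by its *ends* $e$ and $g$. It is *simple* if all its cities, including the first and the last, are distinct.

Let $H$ be the bipartite graph on $\delta^-\cup\delta^+$ in which $e$ and $g$ are adjacent when they are the ends of a simple passage. For a stable set $S$ of $H$ we consider the *path inequality*

$$
\sum_{t=r}^{s-1}y_{u_tu_{t+1}t}+y(S)\le\sum_{t=r}^{s}x_{u_tt}. \tag{4}
$$

By flow conservation its slack is $\sigma_S(y)=y(\delta^+)-y(S)$. All passages of a tour are simple, so each has at most one end in $S$. Hence, at a tour, $\sigma_S$ counts the passages with no end in $S$, and (4) is valid.

This validity argument is the one behind the AFC. Indeed, if $E\subseteq\delta^-$ has neighbourhood $N(E)$ in $H$, the AFC $y(E)\le y(N(E))$ is (4) with $S=E\cup(\delta^+\setminus N(E))$.

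To study the faces of (4) we need two lemmas.

**Lemma 1.**

(a) *Let $T$ be a set of positions that contains $1$, or $n$, or two consecutive positions. Then any $|T|$ cities can be placed in $T$ without using a node of $X$.*

(b) *Every simple passage is the only passage of some tour.*

(c) *The graph $H$ is connected.*

**Proof.** (a) Take a placement with the fewest nodes of $X$, and suppose that it uses $(u_t,t)$. By the hypothesis, some $t'\in T$ has $(u_t,t')\notin X$. Exchanging the cities in $t$ and $t'$ reduces the number of nodes of $X$ used, a contradiction.

(b) A passage occupies an interval of positions. The remaining positions, if there are any, include $1$ or $n$, so (a) applies.

(c) Each node of $X$ is incident with at least $n-2\ge3$ arcs of $\delta^-$ and at least three arcs of $\delta^+$. An entering and a leaving arc at the same node are adjacent unless their other cities coincide. So all these arcs lie in one component.

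For $r\le t<s$ choose $i\notin\{u_{t-1},u_t,u_{t+1}\}$ and $j\notin\{i,u_t,u_{t+1},u_{t+2}\}$, ignoring undefined terms. The simple passage $(i,u_t,u_{t+1},j)$ joins the components of two consecutive nodes. □

For $z\in\mathbb R^{\delta^-\cup\delta^+}$ define

$$
f_z(y)=\sum_{g\in\delta^+}z_gy_g-\sum_{e\in\delta^-}z_ey_e .
$$

The value of $f_z$ at a tour is the sum of $z_g-z_e$ over its passages. By Lemma 1, $f_z\ge0$ on $P$ if and only if $z_e\le z_g$ for every edge $eg$ of $H$. Likewise, $f_z$ vanishes on $P$ if and only if $z$ is constant.

**Lemma 2.** *An affine function $f$ that vanishes at all tours avoiding $X$ coincides on $P$ with some $f_z$.*

**Proof.** On tours we can write $f(\pi)=\gamma+\sum_{t=1}^{n-1}\gamma_t(\pi_t,\pi_{t+1})$. Call a city $i$ *free* at $t$ if $(i,t)\notin X$. Consider the identities

$$
\gamma_t(i,j)-\gamma_t(i',j)-\gamma_t(i,j')+\gamma_t(i',j')=0, \tag{5}
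$$

where $i,i',j,j'$ are distinct, $i,i'$ are free at $t$, and $j,j'$ are free at $t+1$.

*Step 1. If (5) holds for a given $t$, then $\gamma_t(i,j)=\eta_t(i)+\zeta_t(j)$, for suitable $\eta_t$ and $\zeta_t$, on all arcs with no node in $X$.*

By (5), the difference $\Delta(i,i')=\gamma_t(i,j)-\gamma_t(i',j)$ is the same for all free $j\notin\{i,i'\}$. At least four cities are free at $t+1$, so one $j$ serves for any three cities $i,i',i''$. Hence $\Delta(i,i')+\Delta(i',i'')=\Delta(i,i'')$, and so $\Delta(i,i')=\eta_t(i)-\eta_t(i')$ for some $\eta_t$. Then $\gamma_t(i,j)-\eta_t(i)$ depends only on $j$.

*Step 2. Identities (5) hold for $2\le t\le n-2$.*

Choose a set of $t$ cities containing $i,i'$ and neither of $j,j'$. By Lemma 1(a) it has two arrangements in positions $1,\dots,t$ that avoid $X$, one ending with $i$ and one with $i'$. Similarly, the other cities have arrangements in $t+1,\dots,n$ that avoid $X$ and start with $j$ and with $j'$. The function $f$ vanishes at the four resulting tours, and the alternating sum of these four values is the left side of (5).

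*Step 3. Identities (5) hold for $t=1$ and $t=n-1$.*

By symmetry we take $t=1$. By Steps 1 and 2, on tours avoiding $X$ the function $f$ is the sum of $\gamma_1(\pi_1,\pi_2)$, $\gamma_{n-1}(\pi_{n-1},\pi_n)$ and terms that depend on a single position.

Split the positions into $\{1,3,\dots,n-2\}$ and $\{2,n-1,n\}$. Assign to the first group a set of cities containing $i,i'$, and to the second the remaining three cities, including $j,j'$. For $n\ge6$, Lemma 1(a) gives arrangements of the first group starting with $i$ and with $i'$, and of the second starting with $j$ and with $j'$, all avoiding $X$. Only $\gamma_1$ depends on both groups, so the alternating sum yields (5).

For $n=5$ the same argument works if $i$ and $i'$ are free at position $3$. Otherwise $j$ and $j'$ are free at position $3$. We then assign $j,j'$ to the group $\{2,3\}$ and the other cities to $\{1,4,5\}$.

*Step 4. Conclusion.*

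We now have $f(\pi)=\gamma+\sum_t d_t(\pi_t)$ on tours avoiding $X$, for suitable functions $d_t$. Let $t\ge2$ and let $i,i'$ be distinct cities free at $t$. Place them in positions $1$ and $t$, in both orders, and complete both tours in the same way by Lemma 1(a). Comparing the two values shows that $d_t(i)-d_1(i)$ is a constant $\lambda_t$ over the cities free at $t$. Put $\lambda_1=0$.

The sum $\sum_t(d_1(\pi_t)+\lambda_t)$ is the same for all tours. Therefore, on all tours, $f$ is a constant plus a linear combination of the $x_{u_tt}$ and of the variables of arcs having a node in $X$. The constant is zero, since some tour avoids $X$. Finally, flow conservation expresses $x_{u_tt}$ and $y_{u_tu_{t+1}t}$, by induction on $t$, as linear combinations of the variables of $\delta^-\cup\delta^+$. □

Let $H(S)$ be the spanning subgraph of $H$ formed by the edges with an end in $S$. Let $\kappa(S)$ be its number of components, isolated vertices included. Given Lemma 2, the next proof follows the usual description of the edge cone of a bipartite graph (see Valencia and Villarreal, 2006).

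**Theorem 1.** *Let $n\ge5$ and let $X$ be a path within positions $2,\dots,n-1$.*

(a) *For every stable set $S$ of $H$, inequality (4) defines a face of $P$ of dimension $\dim P+1-\kappa(S)$. In particular, it defines a facet if and only if $\kappa(S)=2$.*

(b) *Every facet of $P$ that contains all tours avoiding $X$ is defined by (4) for exactly one stable set $S$.*

**Proof.** (a) A tour is tight for (4) exactly when all its passages are edges of $H(S)$. This includes the tours avoiding $X$. By Lemmas 1(b) and 2, the affine functions on $P$ that vanish on the face are the $f_z$ with $z$ constant on each component of $H(S)$. Since only constant vectors $z$ give the zero function, these functions form a space of dimension $\kappa(S)-1$. This is the codimension of the face.

(b) Let $z^S$ be the incidence vector of $(S\cap\delta^-)\cup(\delta^+\setminus S)$, so that $\sigma_S=f_{z^S}$. By Lemma 2 the facet is defined by some inequality $f_z\ge0$, where $z$ is not constant and $z_e\le z_g$ on all edges.

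Let $U$ be the set where $z$ attains its maximum, and put $S=(U\cap\delta^-)\cup(\delta^+\setminus U)$. The neighbours of an entering arc in $U$ belong to $U$, so $S$ is stable. Moreover, $z^S$ is the incidence vector of $U$.

A tour in the facet has $z_e=z_g$ on each of its passages, so it is tight for $S$. As $z^S$ is not constant, the face of $S$ is proper. It therefore equals the facet.

If $S'$ defines the same facet, then $\sigma_{S'}=\lambda\sigma_S$ on $P$ for some $\lambda>0$. Thus $z^{S'}-\lambda z^S$ is constant. Both vectors are nonconstant 0/1 vectors, so they are equal and $S'=S$. □

We will also use that $z^S$ is constant on each component of $H(S)$. Consequently, an entering arc of $S$ and a leaving arc of $S$ always lie in different components.

### 3.2. Lifted time-dependent cycle inequalities

Fix $C$ and $k$ as in Section 2.2, and take $X=\{(v_i,k+i-1):2\le i\le l\}$. The arcs $a_{pq}$ enter $X$, the arcs $b_{pq}$ leave it, and (2) is the path inequality of $\{a_{1l},b_{1l}\}$.

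An arc entering $X$ at $v_{p+1}$ fails to be adjacent to $b_{1l}$ exactly when it comes from one of $v_{p+2},\dots,v_l,v_1$, that is, when it is some $a_{pq}$. Similarly, the leaving arcs not adjacent to $a_{1l}$ are the $b_{pq}$.

Let $\Gamma_l$ be the subgraph of $H$ induced by all the $a_{pq}$ and $b_{pq}$. It follows that its maximal stable sets are precisely the maximal stable sets of $H$ containing $a_{1l}$ and $b_{1l}$.

A passage from $a_{pq'}$ to $b_{p'q}$ exists when $p<q$, and its cities are $v_{q'+1},v_{p+1},\dots,v_q,v_{p'}$. Therefore

$$
a_{pq'}\text{ and }b_{p'q}\text{ are adjacent}\iff p'\le p<q\le q'\ \text{ and }\ (p',q')\ne(1,l). \tag{6}
$$

In particular, $\Gamma_l$ depends only on $l$.

For $S=\{a_{1l},b_{1l}\}$, the graph $H(S)$ consists of two stars and $|\Lambda|$ isolated vertices. So the face of (2) has codimension $(l+1)(l-2)+1$, in agreement with Theorems 2 and 3 of Miranda-Bront et al. (2014). We now determine its liftings.

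**Theorem 2.** *Let $n\ge5$, $2\le l<n$ and $1\le k\le n-l$. The lifting (3) defines a facet of $P$ if and only if $\alpha$ is a 0/1 vector and*

$$
S=\{a_{1l},b_{1l}\}\cup\{g\in\Lambda:\alpha_g=1\}
$$

*is a maximal stable set of $\Gamma_l$. Different maximal stable sets define different facets.*

**Proof.** Let $S$ be a maximal stable set, and let $o$ be a city outside $C$. The arc from $v_{p+1}$ to $o$ in period $k+p$ is adjacent to $a_{pq}$ and to $a_{1l}$. Hence all entering arcs of $S$ lie in one component of $H(S)$. The arc from $o$ to $v_q$ in period $k+q-2$ is adjacent to $b_{pq}$ and to $b_{1l}$. Hence all leaving arcs of $S$ lie in a second component. By maximality, every other vertex of $H$ has a neighbour in $S$. Thus $\kappa(S)=2$, and Theorem 1 shows that $S$ defines a facet and that no other stable set defines the same one.

Conversely, suppose that (3) defines a facet. Its slack is $f_z$, where $z$ is obtained from $z^{\{a_{1l},b_{1l}\}}$ by putting $z_e=\alpha_e$ on $\Lambda\cap\delta^-$ and $z_g=1-\alpha_g$ on $\Lambda\cap\delta^+$. By Theorem 1(b), $z$ is a positive multiple of some $z^{S'}$ plus a constant, so it takes only two values. These values are $1$ and $0$, attained at $a_{1l}$ and $b_{1l}$. Hence $\alpha$ is a 0/1 vector.

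Validity and Lemma 1(b) imply that $S$ is stable. If $S$ were not maximal, then $H(S)$ would have an isolated vertex besides the components of $a_{1l}$ and $b_{1l}$. This would give $\kappa(S)\ge3$, a contradiction. □

From now on, a *lifted TDCI* is an inequality (3) that defines a facet.

Each of them can be reached by maximum sequential lifting. Suppose that the current inequality has stable set $S'$ and that $g$ is lifted next. If $g$ has a neighbour in $S'$, Lemma 1(b) shows that its coefficient is zero. Otherwise every tour through $g$ has slack at least one, and the passage formed with the city $o$ as above attains this value. Sequential lifting is thus the greedy algorithm on $\Gamma_l$, and lifting the arcs of $S$ first produces $S$.

#### 3.2.1. Explicit description

We next list the maximal stable sets of $\Gamma_l$. Intervals below are intervals of integers.

A *search tree* on an interval $I$ is empty if $I$ is empty. Otherwise it consists of a root $c\in I$, a left search tree on the elements smaller than $c$, and a right search tree on the larger ones. For such a tree $T$ let

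$$
S(T)=\{a_{pq}: q\text{ is in the right subtree of }p\}\cup\{b_{pq}: p\text{ is in the left subtree of }q\}.
$$

For $I\subseteq[2,l-1]$, let $\Gamma(I)$ be the subgraph of $\Gamma_l$ induced by the arcs with both indices in $I$. The exception in (6) plays no role in this subgraph.

The next lemma is a form of the known correspondence between binary trees and torsion classes of type $A$ (see Thomas, 2012). We include a proof.

**Lemma 3.** *The map $T\mapsto S(T)$ is a bijection from the search trees on $I$ to the maximal stable sets of $\Gamma(I)$.*

**Proof.** We use induction on $|I|$, the case $|I|\le1$ being trivial. For $c\in I$ let $R_c=\{a_{cq}:q>c\}\cup\{b_{pc}:p<c\}$, with indices in $I$. This set is stable. Its neighbours are the $a_{pq}$ with $p<c\le q$ and the $b_{pq}$ with $p\le c<q$. Deleting $R_c$ and its neighbours leaves the disjoint union of the graphs of the two sides of $c$. So the maximal stable sets containing $R_c$ correspond to the trees with root $c$. No stable set contains both $R_c$ and $R_{c'}$ for $c<c'$, since $a_{cc'}$ and $b_{cc'}$ are adjacent.

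It remains to show that a maximal stable set $S$ contains some $R_c$. Let $m=\min I$, and let $c$ be the largest element such that $c=m$ or $b_{mc}\in S$. Then $S$ contains no $a_{pq}$ with $p<c\le q$.

Suppose that $b_{p'q}\in S$ with $p'\le c<q$. A neighbour $a_{pq'}\in S$ of $b_{mq}$ would have $c\le p<q\le q'$, and so would be adjacent to $b_{p'q}$. Hence $b_{mq}\in S$ by maximality, against the choice of $c$. Thus $S$ contains no neighbour of $R_c$, and $R_c\subseteq S$. □

Consider two subsets $A,B$ of $[1,l]$, each containing $1$ and $l$, and call the elements of $A\cup B$ *marked*. The pair $(A,B)$ is a *marking* if there are no two consecutive marked elements $p<q$ with $p\in B\setminus A$ and $q\in A\setminus B$. A *gap* is the interval, possibly empty, lying strictly between two consecutive marked elements.

**Theorem 3.** *The maximal stable sets of $\Gamma_l$ are in bijection with the choices of a marking $(A,B)$ and a search tree on each of its gaps. The corresponding set consists of:*

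(i) *the $a_{pl}$ with $p\in A$, $p<l$, and the $b_{1q}$ with $q\in B$, $q>1$;*

(ii) *the $a_{pq}$ with $p$ marked, $q<l$ and $(p,q]\cap B=\emptyset$, and the $b_{pq}$ with $q$ marked, $p>1$ and $[p,q)\cap A=\emptyset$;*

(iii) *the sets $S(T)$ of the chosen trees.*

**Proof.** The reflection $a_{pq}\leftrightarrow b_{l+1-q,\,l+1-p}$ is an automorphism of $\Gamma_l$. It preserves the statement, with $A$ and $B$ exchanged and reflected. We use it to omit symmetric cases.

*Every maximal stable set has this form.* Given $S$, define $A=\{p:a_{pl}\in S\}\cup\{l\}$ and $B=\{q:b_{1q}\in S\}\cup\{1\}$. We first show that

$$
b_{p'q}\in S,\ q\notin B\quad\Longrightarrow\quad [p',q)\text{ contains no marked element}. \tag{7}
$$

Note that $p'>1$, and let $p\in[p',q)$. If $p\in A$, then $a_{pl}\in S$ is adjacent to $b_{p'q}$, which is impossible. Suppose that $p\in B$. Since $b_{1q}\notin S$, it has a neighbour $a_{p''q''}\in S$, with $p''<q\le q''<l$. This arc is adjacent to $b_{1p}$ if $p''<p$, and to $b_{p'q}$ if $p''\ge p$. Both are impossible, which proves (7).

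Suppose that $p\in B\setminus A$ and $q\in A\setminus B$ are consecutive marked elements with $p<q$. The arc $a_{pl}$ has a neighbour $b_{p'q'}\in S$ with $1<p'\le p<q'$. Since $a_{ql}\in S$, we have $q'\le q$. Hence $q'\notin B$, contradicting (7). So $(A,B)$ is a marking.

Now let $p$ be marked and $p<q'<l$. If $(p,q']$ contains some $q\in B$, then $a_{pq'}$ is adjacent to $b_{1q}$ and is not in $S$. Otherwise (7) shows that $a_{pq'}$ has no neighbour in $S$, so it belongs to $S$. This gives (ii).

By (7) and its reflection, each remaining arc of $S$ has both indices in a single gap. Also, if $a_{pq'}$ is a vertex of $\Gamma(I)$ for a gap $I$ and $b_{p'q}\in S$ is adjacent to it, then $q\in I$, and (7) gives $p'\in I$. So $S$ restricts to a maximal stable set of each $\Gamma(I)$, and Lemma 3 gives (iii).

*Every set of this form is stable.* Suppose that it contains adjacent arcs $a_{pq'}$ and $b_{p'q}$. If one of them is of type (iii), then $p$ and $q$ lie in the same gap. Both arcs then come from the same tree, contrary to Lemma 3. So $p$ and $q$ are marked.

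If $q'=l$, then $p\in A$ and $p'>1$, which contradicts rule (ii) for $b_{p'q}$. The case $p'=1$ is symmetric. Hence both arcs are of type (ii), and $(p,q]\cap B=[p,q)\cap A=\emptyset$. Then $p\in B\setminus A$ and $q\in A\setminus B$ are consecutive marked elements, which a marking forbids.

*Every set of this form is maximal.* Let $a_{pq'}$ be outside the set. One of the following cases applies.

- The element $p$ is marked and $q'<l$. Then $(p,q']$ contains some $q\in B$, and $b_{1q}$ is a neighbour in the set.
- We have $p\notin A$, and $(p,q']$ contains a marked element. If $q$ is the first one, then $b_{pq}$ is a neighbour of type (ii).
- The elements $p$ and $q'$ lie in the same gap. Then Lemma 3 provides a neighbour.

Finally, the set determines $(A,B)$ by (i), and it determines the trees by Lemma 3. □

The known families are particular cases. Writing $J=[1,l]$, the markings of L1, L2, L4 and L5 are, respectively,

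$$
(\{1,l\},J),\qquad (J,J),\qquad (J,\{1,l\}),\qquad (J,\{1,l-1,l\}).
$$

Family L3 has $A=B=\{1,l\}$ and the tree with no left children.

For an example outside these families, take $l=4$, $A=\{1,2,4\}$ and $B=\{1,3,4\}$. We obtain the facet

$$
\sum_{i=1}^{4}y_{v_iv_{i+1},k+i-1}+y_{v_3v_2k}+y_{v_1v_3,k+1}+y_{v_3v_1,k+2}+y_{v_4v_3,k+3}\le\sum_{i=2}^4x_{v_i,k+i-1}.
$$

**Proposition 1.** *Under the hypotheses of Theorem 2, the number of facets of $P$ defined by liftings of a given TDCI is*

$$
N_l=\sum_{j=0}^{l-2}\mathrm{Fib}_{2j+2}\,\frac{j+1}{l-1}\binom{2l-4-j}{l-2}=\Theta\big((2+\sqrt5)^l\big),
$$

*where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ are the first Fibonacci numbers.*

**Proof.** Suppose that $j$ elements of $[2,l-1]$ are marked. Each lies in $A\setminus B$, $B\setminus A$ or $A\cap B$, so their types form a word over three letters. A marking forbids one factor consisting of two different letters. The number $m_j$ of allowed words satisfies $m_0=1$, $m_1=3$ and $m_j=3m_{j-1}-m_{j-2}$. Hence $m_j=\mathrm{Fib}_{2j+2}$.

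Search trees are counted by the Catalan series $c(\xi)=(1-\sqrt{1-4\xi})/(2\xi)$, and there are $j+1$ gaps. Therefore

$$
\sum_{l\ge2}N_l\,\xi^{l-2}=\sum_{j\ge0}m_j\,\xi^jc(\xi)^{j+1}=\frac{c(\xi)}{1-3\xi c(\xi)+\xi^2c(\xi)^2}.
$$

The formula follows from the standard identity $[\xi^m]\,c(\xi)^{j+1}=\frac{j+1}{m+j+1}\binom{2m+j}{m}$.

For $|\xi|<1/4$, the function $\omega=\xi c(\xi)$ satisfies $|\omega|<1/2$ and $\xi=\omega-\omega^2$. In this disc the denominator vanishes only at $\omega=(3-\sqrt5)/2$, that is, at $\xi=\sqrt5-2$. This is a simple pole, and $1/(\sqrt5-2)=2+\sqrt5$. □

#### 3.2.2. Separation of lifted time-dependent cycle inequalities

When $C$ and $k$ are fixed, Theorem 2 reduces separation to finding a maximum weight stable set in the bipartite graph $\Gamma_l$. This is a minimum cut problem, as in the separation of AFC for a fixed node set by Abeledo et al. (2013). The difficulty lies in choosing the cycle.

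> LIFTED TDCI SEPARATION
>
> *Instance:* An integer $n$ and a rational point $\bar y$ satisfying (1), encoded in binary.
>
> *Question:* Is some lifted TDCI violated by $\bar y$?

**Theorem 4.** *Lifted TDCI Separation is NP-complete. It is also NP-complete when the question is restricted to any one of the families L1, L3, L4 and L5.*

The proof is in Appendix A. The theorem covers L1 and L3, the two families used in the Branch and Cut algorithm of Miranda-Bront et al. (2014).

### 3.3. A polynomially separable family

Family L2 behaves differently, because its inequalities continue to define facets when the path repeats cities.

**Proposition 2.** *Let $n\ge5$, let $w$ be a city, and let $X=\{(u_t,t):r\le t\le s\}$ be a path with $u_t\neq w$ for all $t$. Then*

$$
\sum_{t=r}^{s-1}y_{u_tu_{t+1}t}+\sum_{t=r}^{s}\big(y_{wu_t,t-1}+y_{u_twt}\big)\le\sum_{t=r}^{s}x_{u_tt} \tag{8}
$$

*defines a facet of $P$. These inequalities include L2, and a most violated one can be found with $O(n^4)$ arithmetic operations.*

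**Proof.** Let $S$ consist of the arcs from $w$ into $X$ and the arcs from $X$ to $w$. It is stable, and (8) is its path inequality. Every arc of $H$ outside $S$ is adjacent to an arc of $S$ at the same node of $X$.

The arcs from $w$ to two consecutive nodes $(u_t,t)$ and $(u_{t+1},t+1)$ have a common neighbour. Indeed, any arc from $(u_{t+1},t+1)$ to a city outside $\{w,u_t,u_{t+1},u_{t+2}\}$ is one. So the entering arcs of $S$ lie in one component of $H(S)$, and by symmetry the leaving arcs lie in another. Thus $\kappa(S)=2$ and Theorem 1 applies. Family L2 is the case in which the $u_t$ are distinct.

For separation, fix $w$ and delete its nodes, together with the layers $1$ and $n$. Give each node $(u,t)$ the weight $\bar y_{wu,t-1}+\bar y_{uwt}-\bar x_{ut}$, and each arc its value in $\bar y$. The violation of (8) is the weight of $X$. A heaviest path in this acyclic graph is found with $O(n^3)$ operations, and there are $n$ choices of $w$. □

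## 4. Conclusions

We have determined all facets of the TDTSP polytope obtained by lifting a time-dependent cycle inequality, for $n\ge5$ and $l<n$. They correspond to markings and binary trees, and their number grows exponentially with the length of the cycle. The result follows from a description of all facets containing the tours that avoid a path within positions $2,\dots,n-1$. Separating the lifted inequalities is NP-complete, although it is easy for a fixed cycle and for the class (8).

Several questions remain. Theorem 1 does not treat AFC whose node set is not a path. Our reduction uses exponentially small numbers, so it does not establish strong NP-hardness. We have not determined the complexity of separating L2 alone, as opposed to the larger class (8). Finally, the new facets have not been tested computationally.

## Appendix A. Proof of Theorem 4

A cycle, a starting period and a maximal stable set form a certificate, so the problems are in NP. For hardness we reduce from 3-SAT.

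Consider a formula with $\nu$ variables and $\mu$ clauses of three literals each. Put $K=\nu+\mu$ and $n=4K+8$. There are $K$ *stages*, first one per variable and then one per clause. Let $d_h=2$ for a variable stage and $d_h=3$ for a clause stage. Put $\rho_h=d_{h+1}\cdots d_K$, with $\rho_K=1$.

### A.1. A flow encoding the formula

Define a set $G$ of nodes, all with different cities, consisting of:

- a start node in position $2$;
- *hubs* $c_0,\dots,c_K$, with $c_h$ in position $2h+3$;
- for each stage $h=1,\dots,K$, a set of $d_h$ *branch nodes* in position $2h+2$, one per literal of the variable or clause.

The *city of a literal* is the city of its branch node in the variable stage. Let $w'$ be the city of $c_0$. Since $|G|\le4K+2$, we can choose three cities $w,o,o'$ that do not appear in $G$.

Let $\varphi$ have the following values, and be zero on all other arcs:

- $\rho_0$ from $(w,1)$ to the start node, and from there to $c_0$;
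- $\rho_h$ from $c_{h-1}$ to each branch node of stage $h$, and from each of them to $c_h$;
- $\rho_{h-1}-\rho_h$ from $c_h$ to the city $w'$, for $1\le h<K$;
- $\rho_{K-1}$ from $c_K$ to the city $w$;
- for each branch node of a clause stage $h$, $\rho_h$ from the city $o$ into it, and $\rho_h$ from it to the city of its literal.

The arcs in the last three items have one node outside $G$. Flow is conserved at every node of $G$. A *route* is a path in $G$ with one node in each position $2,\dots,2K+3$. Every path contained in $G$ is contained in a route.

**Claim 1.** *If the formula is satisfiable, there is a cycle whose path lies in $G$ such that $\sigma_S(\varphi)\le-1$ for every maximal stable set $S$ of $\Gamma_l$ containing all $b_{pq}$ with $p\ge3$.*

**Proof.** Fix a satisfying assignment, and take a route $X$ that uses a true literal in every stage. Together with $v_1=w$ it defines a cycle with $k=1$, $l=2K+3$ and $v_3=w'$.

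The arc from $c_K$ to $w$ is $b_{1l}$. The arcs of positive flow from $X$ to $w'$, and from its clause nodes to cities of literals, are of the form $b_{pq}$ with $p\ge3$. All of these belong to $S$. The only other arcs of positive flow leaving $X$ go from hubs to unused branch nodes. Their total flow is

$$
\sum_{h=1}^K(d_h-1)\rho_h=\sum_{h=1}^K(\rho_{h-1}-\rho_h)=\rho_0-1 .
$$

Since $a_{1l}\in S$ carries $\rho_0$, we get $\sigma_S(\varphi)\le-1$. □

**Claim 2.** *If the formula is unsatisfiable, then $\sigma_S(\varphi)\ge0$ for every path $X\subseteq G$ and every stable set $S$ of its graph $H$.*

**Proof.** Extend $X$ to a route $Q$. Its variable stages define an assignment. In some clause stage $h^*$, the node $g^*$ of $Q$ therefore corresponds to a false literal, whose city is not on $Q$.

Decompose $\varphi$ into walks of one unit each, by the following rules.

- At a hub $c_h$ with $1\le h<K$, the $\rho_h$ units arriving from the branch node of $Q$ continue to the next stage. The others leave for $w'$. At $c_K$ all units leave for $w$.
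- At a branch node other than $g^*$, the units coming from the hub continue to the next hub. Those coming from $o$ leave for the city of the literal.
- At $g^*$ these two roles are exchanged.

A walk starting at $o$ visits neither $c_0$ nor a variable stage, so it repeats no city.

A walk starting at $w$ may follow $Q$ up to $g^*$ and leave there. In that case it repeats no city either. Otherwise it takes a branch node outside $Q$ in some stage $h\le h^*$, and leaves $G$ at $c_h$. Its only repeated city is then $w'$ or $w$, and the node outside $Q$ lies between the two occurrences.

Hence all passages of $X$ within these walks are simple. Each contributes a nonnegative amount to $\sigma_S(\varphi)$. □

### A.2. Completing the flow to a point of the relaxation

Any sequence of at most four distinct cities in consecutive positions extends to a tour with no further node in $G$, and the extension can be found in polynomial time. To see this, note that at least four positions remain, that each position has at most three nodes in $G$, and that each city has at most one. If a remaining position $t$ holds a node of $G$, some other remaining position holds a city $i$ with $(i,t)\notin G$. Exchanging the two cities reduces the number of nodes of $G$ used.

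We first express $\varphi$ by means of tours. Extend each arc $g$ of its support by prefixing the city $o$ if the tail of $g$ is in $G$, and appending $o'$ if its head is in $G$. This gives a sequence $T_g$ of distinct cities. For $u\in G$, let $T_u$ be the sequence $(o,u,o')$, and let $\varphi(u)$ be the flow through $u$. Identifying sequences with the incidence vectors of their arcs, conservation gives

$$
\varphi=\sum_g\varphi_gT_g-\sum_{u\in G}\varphi(u)T_u .
$$

Extend each of these sequences to a tour as above. We obtain an integer combination $y^1=\sum_i\beta_iy^{(i)}$ of polynomially many tours that agrees with $\varphi$ on all arcs having a node in $G$. Put $\theta=\sum_i\beta_i$ and $M=\sum_i|\beta_i|$.

Next, for each sequence of three consecutive nodes outside $G$ with distinct cities, choose a tour through it that avoids $G$. Let $y^0$ be the average of these tours, of which there are at most $n^4$. Every arc with no node in $G$ lies in one of them, and so has value at least $n^{-4}$ in $y^0$. Define

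$$
\bar y=(1-\varepsilon\theta)\,y^0+\varepsilon y^1,\qquad \varepsilon=\frac1{2n^5M}.
$$

This point can be computed in polynomial time. It is an affine combination of tours, so it satisfies the equations in (1). On arcs having a node in $G$ it equals $\varepsilon\varphi$. On the other arcs it is at least $\tfrac12n^{-4}-\varepsilon M\ge0$. Thus $\bar y$ satisfies (1). Moreover, $\sigma_S(\bar y)=\varepsilon\sigma_S(\varphi)$ whenever $X\subseteq G$.

**Claim 3.** *Every lifted TDCI whose path $X$ is not contained in $G$ is satisfied by $\bar y$.*

**Proof.** We find a simple passage with three nodes, all outside $G$, and with no end in $S$.

Suppose that at least five cities are outside the cycle. Take $(u,t)\in X\setminus G$, and choose distinct cities $i,j$ outside the cycle with $(i,t-1)\notin G$ and $(j,t+1)\notin G$. The passage $(i,u,j)$ has the required properties.

Otherwise $l\ge n-4$. The last node of $X$ is then in a position $t\ge n-4$, so $t-1>2K+3$. We take the passage $(v_2,v_l,j)$, with $j$ outside the cycle. Its first arc is not in $S$, because the only arc $a_{pq}$ entering $v_l$ comes from $v_1$. Its second arc is not in $S$ by the choice of $j$.

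One of the tours defining $y^0$ contains this passage, so $\sigma_S(y^0)\ge n^{-4}$. At any tour we have $0\le\sigma_S\le n$. Therefore $\sigma_S(\bar y)\ge\tfrac12n^{-4}-\varepsilon Mn=0$. □

### A.3. Conclusion of the proof

If the formula is unsatisfiable, Claims 2 and 3 show that $\bar y$ violates no lifted TDCI. If it is satisfiable, Claim 1 gives a cycle for which $\bar y$ violates every lifted TDCI containing all $b_{pq}$ with $p\ge3$. This proves hardness for the whole class and for L1.

Finally, the reversal $y_{ijt}\leftrightarrow y_{ji,n-t}$ preserves (1). It maps lifted TDCI to lifted TDCI of the reversed cycle, exchanging $a_{pq}$ with $b_{l+1-q,\,l+1-p}$. Each of L3, L4 and L5 contains all $a_{pq}$ with $q\le l-2$, so its image contains all $b_{pq}$ with $p\ge3$. The reversal of $\bar y$ therefore proves hardness for these three families. □
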